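# The slowest sequential unconstrained minimization algorithms with convex subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative method for minimizing $f$ belongs to Byrne's SUMMA class if its $k$th iterate $x^k$ minimizes $G_k=f+g_k$, where

$$0\le g_{k+1}(x)\le G_k(x)-G_k(x^k).$$

Equality on the right gives the barrier-function method. We ask whether that method is the slowest in the class and, if not, how slow a member can be. We take $f$ and the $G_k$ to be finite and convex on an open convex set containing a minimizer $\hat x$. For least squares, and for any $C^3$ function with positive-definite Hessian at $\hat x$, the barrier-function method has error $O(k^{-2})$. We show that every such SUMMA satisfies

$$f(x^k)-f(\hat x)=O(k^{-4/3}),$$

and that this rate is attained for each of these functions. More generally, suppose that $f-f(\hat x)$ agrees near $\hat x$, up to a higher power, with the $q$th power of a gauge of asymmetry $\sigma$. Then the worst-case rate is exactly $k^{-r/(r-1)}$, with $r=q(1+\sigma)$. For every real-analytic convex function on $R^J$ with a minimizer, the rate beats $1/k$ by a power of $k$. If the $g_k$ are also uniformly strongly convex, the iterates then converge, whether or not $\hat x$ is unique. This last conclusion fails for a piecewise linear-quadratic function of two variables.

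## 1. Introduction

Many reconstruction algorithms minimize a measure of misfit $f(x)$ by solving a sequence of simpler problems, each containing an extra term that holds the new estimate near the old one. Byrne [4] found a single inequality that accounts for the convergence of many of them. At the $k$th step one minimizes

$$G_k(x)=f(x)+g_k(x) \tag{1.1}$$

over a set $D\subseteq R^J$ to get $x^k$. The method is a *SUMMA* if the auxiliary functions are nonnegative and

$$g_{k+1}(x)\le G_k(x)-G_k(x^k), \tag{1.2}$$

for all $x$ in $D$ and $k=1,2,\dots$. Barrier-function methods, proximal minimization with Bregman distances, the SMART, and Landweber's algorithm with a short enough step are all of this kind. Byrne proved that $f(x^k)$ always decreases to the minimum value. When there is a minimizer in $D$, his argument also gives the rate $O(1/k)$.

Inequality (1.2) limits how strongly the next step may be held back. The barrier-function method uses the whole allowance at every step, so one expects it to be the slowest SUMMA. Is that so? If not, how slow can a SUMMA be?

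Take $f$ to be a positive-definite quadratic on $R^J$. If the $g_k$ are quadratic too, the expectation is correct, and the worst rate is $k^{-2}$. If the $g_k$ are unrestricted, every decreasing summable sequence of errors occurs. The natural case lies in between, and requires only that each subproblem be convex, as it is in all the methods named above when the data are convex. In that case the answer is $k^{-4/3}$.

We assume throughout that $f$ is convex and has a minimizer in the open convex set $D$. Our main result, theorem 5.1, gives the exact worst-case exponent for convex subproblems when $f$ is asymptotically homogeneous at its minimum. The exponent depends on the order of growth of $f$ and on the asymmetry of its level sets. The upper bound holds for other functions as well, including the real-analytic ones on $R^J$. It leads to a convergence theorem for the iterates that does not need a unique minimizer, a case treated in [4] only for particular algorithms. These are guarantees for the whole class; individual members can be much faster.

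We look first at the barrier-function method and at least squares. We then prove the upper bound and construct methods that attain it. After returning to the examples, we discuss convergence of the iterates and related work. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$.

## 2. Barrier-function methods

Equality holds in (1.2) for every $k$ precisely when $G_k$ differs by a suitable constant from $kf+b$, where $b=g_1$. Then $x^k$ minimizes $f+\frac1k b$.

Let $b$ be finite and convex on the open convex set $D$, let $\hat x$ in $D$ minimize $f$, and let $\xi$ be a subgradient of $b$ at $\hat x$. Comparing $x^k$ with $\hat x$ gives the familiar estimate

$$k\big(f(x^k)-f(\hat x)\big)\le b(\hat x)-b(x^k)\le\|\xi\|\,\|x^k-\hat x\|. \tag{2.1}$$

Suppose that $f(x)-f(\hat x)\ge c\|x-\hat x\|^q$ near $\hat x$, with $c>0$. For $q>1$ it follows that

$$f(x^k)-f(\hat x)=O(k^{-q/(q-1)}), \tag{2.2}$$

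and for $q=1$ the method reaches $\hat x$ in finitely many steps.

## 3. Least squares (I)

After an affine change of variables, a least-squares problem with a unique solution has $f(x)=\|x\|^2$, up to a constant.

### 3.1. Quadratic auxiliary functions

Let $g_k(x)=\langle B_k(x-x^{k-1}),x-x^{k-1}\rangle$, with $B_k$ symmetric and positive semidefinite. Inequality (1.2) says that $B_{k+1}\preceq B_k+I$, so $\|B_k\|\le\lambda+k-1$, where $\lambda=\|B_1\|$. Since $x^k=(I+B_k)^{-1}B_kx^{k-1}$, we have

$$\|x^k\|\le\|x^0\|\prod_{j=1}^k\frac{\lambda+j-1}{\lambda+j}=\frac{\lambda}{\lambda+k}\|x^0\|.$$

The barrier-function method with $B_1=\lambda I$ gives equality. Among these methods, therefore, it is the slowest.

### 3.2. An illustration

Let $f(s)=s^2$ on the real line. Starting from $s_1=1$ and $p_1=a_1=8$, define

$$p_{k+1}=p_k+2s_k,\qquad a_{k+1}=a_k-2s_k^2,\qquad s_{k+1}=a_{k+1}/p_{k+1},$$

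and let $g_k(s)=p_k(s_k-s)_+$. The $s_k$ are positive and decreasing, and $p_k>2s_k$, so $s_k$ minimizes $G_k$. Inequality (1.2) holds because

$$G_k(s)-G_k(s_k)\ge s^2-s_k^2+p_k(s_k-s)=(s+s_k)^2+p_{k+1}(s_{k+1}-s).$$

Lemma 5.1 below shows that $f(s_k)$ is asymptotic to a positive multiple of $k^{-4/3}$. The barrier-function method with the same $g_1$ has $f(x^k)=16/k^2$ for $k\ge4$.

The sloping part of $g_{k+1}$ touches $G_k-G_k(s_k)$ at $-s_k$, the reflection of the current iterate through the minimizer. The method thus uses the growth of $f$ on the far side of the minimizer to make its auxiliary functions steeper. This is why the asymmetry of $f$ will matter.

## 4. Rates of convergence for SUMMA

We make the following assumptions.

**Assumption 1.** The set $D$ is open and convex, $f$ is finite and convex on $D$, and the set $S$ of its minimizers in $D$ is not empty. We subtract a constant so that $f=0$ on $S$.

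**Assumption 2.** The $g_k$ are finite and nonnegative on $D$, each $x^k$ minimizes $G_k$ over $D$, and (1.2) holds.

**Assumption 3.** Each $G_k$ is convex.

A method satisfying assumptions 2 and 3 will be called a *convex SUMMA*. The $g_k$ themselves need not be convex. We write

$$\epsilon_k=f(x^k),\qquad \Gamma_k(x)=G_k(x)-G_k(x^k),\qquad \Delta_k=\inf_{z\in S}\Gamma_k(z).$$

### 4.1. Without convex subproblems

The first proposition is implicit in [4].

**Proposition 4.1.** *Under assumptions 1 and 2,*

$$\Gamma_k\ge0,\qquad\Gamma_k(x^k)=0,\qquad\Gamma_{k+1}\le\Gamma_k+f-\epsilon_{k+1}. \tag{4.1}$$

*Consequently, $\{\epsilon_k\}$ is decreasing, $\{\Gamma_k(z)\}$ is decreasing for each $z$ in $S$, and*

$$n\epsilon_{2n}\le\sum_{k>n}\epsilon_k\le\Delta_n. \tag{4.2}$$

**Proof.** We have $\Gamma_{k+1}=f+g_{k+1}-\epsilon_{k+1}-g_{k+1}(x^{k+1})$, which gives (4.1). Evaluating the last inequality of (4.1) at $x^k$ gives $\epsilon_{k+1}\le\epsilon_k$. Evaluating it at $z$ in $S$ and summing gives the rest. □

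Without assumption 3, nothing more can be said.

**Proposition 4.2.** *Under assumption 1, every sequence $\{x^k\}$ in $D$ for which $\{\epsilon_k\}$ is decreasing and summable is generated by a SUMMA with continuous auxiliary functions.*

**Proof.** Let $g_k(x)=\sum_{j\ge k}(\epsilon_j-f(x))_+$. The series converges uniformly, $g_k(x^k)=0$, and

$$G_k(x)-\epsilon_k=(f(x)-\epsilon_k)_++g_{k+1}(x).\qquad\square$$

The same construction applies to an affine function with minimum value zero on a closed convex set, and the $g_k$ are then convex. So when all the minimizers lie on the boundary, as in linear programming, convex subproblems need not give anything beyond summability. This is why we require a minimizer in the open set $D$.

### 4.2. With convex subproblems

Our last assumption compares $f$ on opposite sides of $S$. It is verified for several classes of functions in sections 5 and 8.

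**Assumption 4.** There are constants $q\ge1$, $\sigma\ge1$, $K>0$, $\tau_0>0$ and $0<\beta\le1$ with the following property. For each $x$ in $D$ with $0<f(x)\le\tau_0$, there is a vector $v$ such that

(i) $x-v$ is in $S$ and $\|v\|\le Kf(x)^{1/q}$;

(ii) whenever $z$ is in $S$, $t\ge1$ and $\tau=t^qf(x)\le\tau_0$, the point $z-tv/\sigma$ is in $D$ and

$$f(z-tv/\sigma)\le\tau(1+K\tau^\beta).$$

From now on we write

$$r=q(1+\sigma).$$

Let assumptions 1–4 hold. Since $\epsilon_k\to0$, we may discard finitely many steps and suppose that $\epsilon_1\le\tau_0$. Fix a closed ball in $D$ with centre $z_0$ in $S$ and radius $\rho$, and let $M$ be the maximum of $\Gamma_1+\tau_0$ on it.

Fix $n\ge2$ with $\Delta_n>0$. For $j\le n$ we have $\Delta_j>0$ and $\Gamma_j(x^j)=0$, so that $\epsilon_j>0$. We shall bound $\Delta_n$ by tracing one affine minorant of $\Gamma_n$ back to the first step.

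**Lemma 4.1.** *There are affine functions $\ell_1,\dots,\ell_n$ and $m_1,\dots,m_{n-1}$, with $\ell_j\le\Gamma_j$ and $m_j\le f$ on $D$, such that $\ell_n\ge\Delta_n$ on $S$ and*

$$\ell_{j+1}=\ell_j+m_j-\epsilon_{j+1}. \tag{4.3}$$

**Proof.** Apply the sandwich theorem (A.1 in the appendix) to $\Gamma_n$ and the concave function that equals $\Delta_n$ on $S$ and $-\infty$ elsewhere. This gives $\ell_n$. If $\ell_{j+1}\le\Gamma_{j+1}$ has been found, then by (4.1) the concave function $\ell_{j+1}+\epsilon_{j+1}-\Gamma_j$ lies below $f$ on $D$. Choose an affine $m_j$ between the two, and define $\ell_j$ by (4.3). Then $\ell_j\le\Gamma_j$. □

Set

$$a_j=\epsilon_j+\inf_S\ell_j,\qquad \delta_j=-\sup_S m_j\ge0.$$

Equation (4.3) gives $\inf_S\ell_j\ge a_{j+1}+\delta_j$, that is,

$$a_j-a_{j+1}\ge\epsilon_j+\delta_j. \tag{4.4}$$

Hence every $\ell_j$ is positive on $S$, $a_j\ge\epsilon_j$, and

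$$M\ge a_1>\dots>a_n\ge\Delta_n.$$

Since $\ell_1(z_0)\ge0$ and $\ell_1\le M$ on the ball, we also have $\|\nabla\ell_1\|\le M/\rho$.

Now let $\sigma_j=\sigma(1+K\epsilon_j^\beta)$, and define

$$p_1=KM/\rho+\tau_0^{1-1/q},\qquad p_{j+1}=p_j+\sigma_j\epsilon_j^{-1/q}(a_j-a_{j+1}). \tag{4.5}$$

**Lemma 4.2.** *For $i\le n$ we have $a_i\le p_i\epsilon_i^{1/q}$.*

**Proof.** Let $v$ be the vector that assumption 4 provides for $x=x^i$. Since $\ell_i(x^i)\le\Gamma_i(x^i)=0$,

$$a_i-\epsilon_i\le\ell_i(x^i-v)\le\langle\nabla\ell_i,-v\rangle=\langle\nabla\ell_1,-v\rangle+\sum_{j<i}\langle\nabla m_j,-v\rangle. \tag{4.6}$$

By (i), $\epsilon_i+\langle\nabla\ell_1,-v\rangle\le p_1\epsilon_i^{1/q}$. For $j<i$, use (ii) with $t=(\epsilon_j/\epsilon_i)^{1/q}$, so that $\tau=\epsilon_j$. For every $z$ in $S$,

$$m_j(z)+\frac t\sigma\langle\nabla m_j,-v\rangle=m_j(z-tv/\sigma)\le\epsilon_j(1+K\epsilon_j^\beta).$$

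Taking the supremum over $z$ and using (4.4), we get

$$\langle\nabla m_j,-v\rangle\le\frac{\sigma_j}{t}(\epsilon_j+\delta_j)\le(p_{j+1}-p_j)\,\epsilon_i^{1/q}.$$

Substitution in (4.6) completes the proof. □

The next step adapts an argument from the theory of greedy approximation [9, 14].

**Lemma 4.3.** *For $j\le n$ we have $a_j^\sigma p_j\le C$, where $C=M^\sigma p_1\exp(\sigma KM^\beta/\beta)$ does not depend on $n$.*

**Proof.** Write $a_{j+1}=(1-\theta_j)a_j$, with $0<\theta_j<1$. Lemma 4.2 and (4.5) give $p_{j+1}\le(1+\sigma_j\theta_j)p_j$. Using $\log(1+u)\le u$ and $\epsilon_j\le a_j$, we find

$$\log\frac{a_{j+1}^\sigma p_{j+1}}{a_j^\sigma p_j}\le(\sigma_j-\sigma)\theta_j\le\sigma Ka_j^{\beta-1}(a_j-a_{j+1})\le\sigma K\int_{a_{j+1}}^{a_j}a^{\beta-1}\,da.$$

These integrals sum to at most $M^\beta/\beta$. □

**Theorem 4.1.** *Under assumptions 1–4,*

$$\Delta_k=O(k^{-1/(r-1)})\qquad\text{and}\qquad f(x^k)=O(k^{-r/(r-1)}). \tag{4.7}$$

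**Proof.** If $\Delta_n>0$, then (4.4) and lemmas 4.2 and 4.3 give, for $j<n$,

$$a_j-a_{j+1}\ge\epsilon_j\ge(a_j/p_j)^q\ge C^{-q}a_j^{\,r}.$$

By A.2,

$$\Delta_n\le a_n\le\Big(\frac{C^q}{(r-1)(n-1)}\Big)^{1/(r-1)}.$$

This bound on $\Delta_n$ is trivially true if $\Delta_n=0$. The bound on $f(x^k)$ follows from (4.2). □

The proof uses nothing about the $\Gamma_k$ except that they are finite and convex and satisfy (4.1).

## 5. The exact exponent

Let $B$ be a compact convex set in $R^I$, $I\ge1$, with the origin in its interior. Its *gauge* is $\gamma(w)=\min\{\lambda\ge0\mid w\in\lambda B\}$, and the *asymmetry* of this gauge is

$$\sigma=\max_{w\ne0}\gamma(-w)/\gamma(w).$$

Norms have $\sigma=1$. In this section $\hat x$ is a point of $D$, $A$ is a linear map from $R^J$ onto $R^I$, and

$$f(x)=\phi(A(x-\hat x)),\qquad \phi(w)=\gamma(w)^q\big(1+O(\|w\|^\alpha)\big)\quad\text{as }w\to0. \tag{5.1}$$

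Here $q\ge1$, $0<\alpha\le1$, and $\phi$ is finite and convex on the open convex set $E=A(D-\hat x)$. By convexity, the origin is the only minimizer of $\phi$. For small $\tau$, the set $\{\phi\le\tau\}$ is compact and lies in a ball of radius $O(\tau^{1/q})$ about the origin.

### 5.1. The upper bound

Given a convex SUMMA for $f$, define on $E$ the functions

$$\tilde\Gamma_k(w)=\inf\{\Gamma_k(x)\mid x\in D,\ A(x-\hat x)=w\}.$$

They are finite and convex, and $\tilde\Gamma_k(0)=\Delta_k$. They satisfy (4.1), with $\phi$ in place of $f$ and $A(x^k-\hat x)$ in place of $x^k$. So it is enough to verify assumption 4 for $\phi$.

Part (i) is clear. For part (ii), let $t\ge1$ and let $\tau=t^q\phi(v)$ be small. Then

$$\gamma(-tv/\sigma)^q\le t^q\gamma(v)^q=\tau\big(1+O(\tau^{\alpha/q})\big).$$

Thus $-tv/\sigma$ has norm $O(\tau^{1/q})$ and lies in $E$, and (5.1) gives $\phi(-tv/\sigma)\le\tau(1+O(\tau^{\alpha/q}))$. Assumption 4 holds with $\beta=\alpha/q$, and (4.7) follows.

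When equality holds in (1.2), the point $A(x^k-\hat x)$ minimizes $(k-1)\phi+\tilde\Gamma_1$, so the estimates of section 2 apply.

### 5.2. A slow sequence

**Lemma 5.1.** *Let $K\ge0$, $s_1>0$, $p_1\ge4qs_1^{q-1}(1+Ks_1^\alpha)$ and $a_1=p_1s_1$. Define*

$$p_{k+1}=p_k+\sigma qs_k^{q-1},\qquad a_{k+1}=a_k-qs_k^q(1+Ks_k^\alpha),\qquad s_{k+1}=\frac{a_{k+1}}{p_{k+1}}. \tag{5.2}$$

*Then $\{s_k\}$ is positive and strictly decreasing, and $k^{r/(r-1)}s_k^q$ has a finite positive limit.*

**Proof.** Put $\theta_k=qs_k^{q-1}/p_k$ and $\eta_k=\theta_k(1+Ks_k^\alpha)$. Then

$$p_{k+1}=(1+\sigma\theta_k)p_k,\qquad a_{k+1}=(1-\eta_k)a_k,\qquad s_{k+1}=\frac{1-\eta_k}{1+\sigma\theta_k}s_k. \tag{5.3}$$

By induction, the $s_k$ are positive and strictly decreasing, and $0<\theta_k\le\eta_k\le1/4$.

From $1/\theta_{k+1}\ge1/\theta_k+\sigma$ we get $\sum\theta_k^2<\infty$. From $s_{k+1}^\alpha\le(1-\alpha\theta_k)s_k^\alpha$ we get $\sum\theta_ks_k^\alpha<\infty$. Since

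$$\log\frac{a_{k+1}^\sigma p_{k+1}}{a_k^\sigma p_k}=\sigma\log(1-\eta_k)+\log(1+\sigma\theta_k)=O(\theta_k^2+\theta_ks_k^\alpha),$$

the sequence $\{a_k^\sigma p_k\}$ has a finite positive limit $c$. Therefore

$$s_k\sim a_k^{1+\sigma}/c.$$

The differences $a_k-a_{k+1}\ge qs_k^q$ are summable, so $s_k\to0$ and $a_k-a_{k+1}\sim qc^{-q}a_k^r$. Because $a_{k+1}/a_k\to1$, the mean value theorem gives

$$a_{k+1}^{1-r}-a_k^{1-r}\to(r-1)qc^{-q}.$$

Hence $k^{1/(r-1)}a_k$ has a finite positive limit. The lemma follows from $s_k^q\sim c^{-q}a_k^r$. □

### 5.3. A slow SUMMA

Let $h(u)=\max_{w\in B}\langle u,w\rangle$. The asymmetry $\sigma$ is the least $\lambda$ with $-B\subseteq\lambda B$, and so it is the maximum of $h(u)/h(-u)$. Choose $u$ with $h(u)=1$ and $h(-u)=1/\sigma$. The minimum of $\gamma$ on the hyperplane $\langle u,w\rangle=t$ is then $t_++\sigma t_-$.

The function

$$\psi(t)=\inf\{\phi(w)\mid w\in E,\ \langle u,w\rangle=t\}$$

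is nonnegative and convex on an open interval containing zero. For small $t$ the infimum is attained, at a point of norm $O(|t|)$. Consequently,

$$\psi(t)=(t_++\sigma t_-)^q\big(1+O(|t|^\alpha)\big). \tag{5.4}$$

**Lemma 5.2.** *There is $K\ge0$ such that, for all small $s>0$ and all $t$ in the domain of $\psi$,*

$$\psi(t)-\psi(s)\ge-\sigma qs^{q-1}t-qs^q(1+Ks^\alpha).$$

**Proof.** Let $\chi(t)=\psi(t)+\sigma qs^{q-1}t$. Since $\psi(s)=s^q+O(s^{q+\alpha})$, it suffices to show that

$$\inf_t\chi(t)\ge-(q-1)s^q-O(s^{q+\alpha}).$$

If $q=1$, then $-\sigma$ is a subgradient of $\psi$ at zero, so $\chi\ge0$. If $q>1$, then (5.4) gives a constant $\Lambda$ with $\chi(-\Lambda s)>0$ for all small $s$. The convex function $\chi$ vanishes at zero and is nonnegative for $t\ge0$, so it is nonnegative outside $[-\Lambda s,0]$. On that interval

$$\chi(t)=(\sigma|t|)^q-qs^{q-1}\sigma|t|+O(s^{q+\alpha}),$$

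and the first two terms sum to at least $-(q-1)s^q$, by Young's inequality. □

Use this $K$ in lemma 5.1. Take $s_1$ small, and take $p_1$ large enough for that lemma and at least as large as the right derivative of $\psi$ at $s_1$. Put $t(x)=\langle u,A(x-\hat x)\rangle$ and

$$g_k(x)=p_k\big(s_k-t(x)\big)_+.$$

Choose $x^k$ in $D$ with $t(x^k)=s_k$ and $f(x^k)=\psi(s_k)$. For any $x$ in $D$, with $t=t(x)$,

$$G_k(x)-G_k(x^k)\ge\psi(t)-\psi(s_k)+p_k(s_k-t)_+. \tag{5.5}$$

The right side is nonnegative for $t\ge s_k$ because $\psi$ is increasing there. It is nonnegative for $t\le s_k$ because the right derivative of $\psi$ at $s_k$ is at most $p_1\le p_k$. So $x^k$ minimizes $G_k$. By lemma 5.2 and (5.2), the right side of (5.5) is also at least

$$-\sigma qs_k^{q-1}t-qs_k^q(1+Ks_k^\alpha)+a_k-p_kt=p_{k+1}(s_{k+1}-t).$$

This proves (1.2). Finally, $f(x^k)=\psi(s_k)\sim s_k^q$. We collect these conclusions in our main theorem.

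**Theorem 5.1.** *Let $f$ have the form (5.1) on the open convex set $D$, let $\sigma$ be the asymmetry of $\gamma$, and let $r=q(1+\sigma)$.*

*(a) Every convex SUMMA satisfies (4.7). In particular, $f(x^k)=O(k^{-r/(r-1)})$.*

*(b) There is a SUMMA with finite convex auxiliary functions for which $k^{r/(r-1)}f(x^k)$ tends to a positive limit.*

*(c) A convex SUMMA with equality in (1.2) has $f(x^k)=O(k^{-q/(q-1)})$ if $q>1$, and reaches the minimum in finitely many steps if $q=1$.*

When $\gamma$ is a norm, passing from the barrier-function method to the whole class has the same effect on the rate as doubling $q$.

## 6. Least squares (II)

### 6.1. The exponent 4/3

If $\phi$ is $C^3$ and has a positive-definite Hessian at its minimizer, then (5.1) holds with $q=2$ and $\sigma=\alpha=1$, so that $r=4$. A matrix that is not onto may be regarded as a map onto its range. Theorem 5.1 therefore has the following consequence.

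**Corollary 6.1.** *The worst-case rate of $f(x^k)-f(\hat x)$ over all convex SUMMA is exactly $k^{-4/3}$ for each of the following functions:*

*(a) $f(x)=\|Ax-y\|^2$ on $R^J$, for any matrix $A\ne0$;*

*(b) any convex $C^3$ function on $D$ with a minimizer in $D$ at which the Hessian is positive definite;*

*(c) the Kullback–Leibler distances $\mathrm{KL}(Px,y)$ and $\mathrm{KL}(y,Px)$ on the open positive orthant, when $P$ is nonnegative, $y$ is positive, and $Px=y$ has a positive solution.*

### 6.2. Smooth auxiliary functions

The auxiliary functions of section 3.2 have a corner and a flat part. Neither is responsible for the slow convergence.

**Theorem 6.1.** *For $f(x)=\|Ax-y\|^2$, with $A\ne0$, there is a SUMMA whose auxiliary functions are $C^\infty$ and uniformly strongly convex, and for which $k^{4/3}(f(x^k)-f(\hat x))$ tends to a positive limit.*

**Proof.** After scaling $f$, we may choose a unit vector $u$ with $A^TAu=u$. Writing $x=\hat x+su+w$, with $w\perp u$, we have $f(x)-f(\hat x)=s^2+\|Aw\|^2$. Take the sequences of lemma 5.1 with $q=2$ and $\sigma=K=\alpha=1$. Put $s_0=s_1$ and $x^k=\hat x+s_ku$. By (5.3), $s_k\ge\frac35s_{k-1}$, so that

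$$0<2(2s_k-s_{k-1})\le2s_k<p_k.$$

Let $H_k(s)=p_k\int(s_k+t-s)_+\,\nu_k(t)\,dt$. Here $\nu_k$ is a compactly supported $C^\infty$ probability density with mean zero, which gives mass $2(2s_k-s_{k-1})/p_k$ to the positive half-line. Then $H_k$ is smooth and convex, and $H_k'(s_k)=-2(2s_k-s_{k-1})$. Moreover $H_k(s)\ge p_k(s_k-s)_+$, with equality outside an interval $I_k$ about $s_k$. By shrinking the support of $\nu_k$ we arrange that $H_k(s_k)\le2s_k^3$ and, for $k\ge2$, that $H_k(s)\le(s-s_{k-1})^2$ on $I_k$.

Let $g_k(x)=H_k(s)+\|x-x^{k-1}\|^2$. Then

$$G_k(x)-G_k(x^k)=R_k(s)+\|Aw\|^2+\|x-x^k\|^2,$$

where

$$R_k(s)=s^2-s_k^2+H_k(s)-H_k(s_k)+2(s_{k-1}-s_k)(s_k-s).$$

We have $R_k(s_k)=R_k'(s_k)=0$ and $R_k''\ge2$, so $R_k(s)\ge(s-s_k)^2$. Hence $x^k$ minimizes $G_k$, and $R_k\ge H_{k+1}$ on $I_{k+1}$. For $s\le s_k$, the inequality $s^2\ge-2s_ks-s_k^2$ gives

$$R_k(s)\ge-2s_ks-2s_k^2+p_k(s_k-s)-2s_k^3=p_{k+1}(s_{k+1}-s).$$

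So $R_k\ge H_{k+1}$ outside $I_{k+1}$ as well, and (1.2) holds. Since $f(x^k)-f(\hat x)=s_k^2$, lemma 5.1 gives the rate. □

## 7. Penalty-function methods

Byrne [4] brings penalty-function methods into the SUMMA class by treating the penalty as the objective function. The error $\epsilon_k$ then measures the violation of the constraints.

For a consistent system $Ax=y$, with $A\ne0$, theorem 5.1 gives the worst-case rate $k^{-4/3}$ for the quadratic-loss penalty. For the penalty $\|Ax-y\|_1$ it gives $k^{-2}$, although the method with equality in (1.2) becomes feasible in finitely many steps. Strictly feasible inequality constraints allow better rates.

**Proposition 7.1.** *Let $c_1,\dots,c_I$ be finite convex functions on $R^J$, with $c_i(z_0)\le-\eta<0$ for some $z_0$ and all $i$. Let $f(x)=\sum_i(c_i(x)_+)^q$. For $q=2$, every convex SUMMA has $f(x^k)=O(k^{-2})$. For $q=1$, $f(x^k)$ tends to zero at least geometrically.*

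**Proof.** Let $\nu=\epsilon_k^{1/q}$ and $\lambda=\nu/(\nu+\eta)$. Since $c_i(x^k)\le\nu$, the point $(1-\lambda)x^k+\lambda z_0$ is in $S$. The convexity of $\Gamma_k$ gives

$$\Delta_k\le\lambda\Gamma_k(z_0)\le\epsilon_k^{1/q}\,\Gamma_1(z_0)/\eta.$$

By (4.2), the tail $a_k=\sum_{j\ge k}\epsilon_j$ is at most $C\epsilon_k^{1/q}$, for some constant $C>0$. Thus $a_k-a_{k+1}\ge(a_k/C)^q$. For $q=1$ this is geometric decrease. For $q=2$ it gives $a_k=O(1/k)$, by A.2, and then $\epsilon_{2k}\le a_k/k$. □

## 8. Other objective functions

In this section $D=R^J$ and assumption 1 holds.

### 8.1. Two-sided growth conditions

Suppose that, for some $0<\mu\le L$ and all $x$,

$$\mu\,\mathrm{dist}(x,S)^q\le f(x)\le L\,\mathrm{dist}(x,S)^q. \tag{8.1}$$

Let $x-v$ be the point of $S$ nearest to $x$, and let $\sigma=(L/\mu)^{1/q}$. For $z$ in $S$,

$$f(z-tv/\sigma)\le\mu t^q\|v\|^q\le t^qf(x),$$

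so assumption 4 holds and theorem 4.1 applies. The exponent cannot be improved for the class (8.1), by theorem 5.1 applied to $\mu s_+^q+Ls_-^q$.

In particular, for convex functions with Lipschitz gradient and quadratic growth, with condition number $\kappa=L/\mu$, the worst-case rate is exactly

$$k^{-1-1/(1+2\sqrt\kappa)}.$$

The conditioning enters the exponent, whereas in (2.2) it affects only the constant.

### 8.2. Analytic functions

**Theorem 8.1.** *A real-analytic convex function on $R^J$ with a minimizer satisfies assumption 4. Consequently, there is $\eta>0$ such that every convex SUMMA has $f(x^k)=O(k^{-1-\eta})$. For a convex polynomial, $\eta$ can be chosen to depend only on the degree.*

**Proof.** We may suppose that $f$ is not constant. If $f$ vanishes on a segment, it vanishes on the line containing it. So $S$ is affine, and after a translation it is a subspace. By corollary 8.6.1 of [12], $f(z+v)=f(v)$ for all $z$ in $S$. It is therefore enough to consider $v$ in $S^\perp$, where the origin is the only zero of $f$.

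By the Łojasiewicz inequality (A.3), there are $c,\rho>0$ and an integer $d\ge1$ such that $f(v)\ge c\|v\|^d$ for $\|v\|\le\rho$. Let $T$ be the Taylor polynomial of degree $d$ of $f$ at the origin. Reducing $\rho$, we have $\frac12f\le T\le\frac32f$ on this ball in $S^\perp$.

Since all norms on the polynomials $\pi$ of one variable and degree at most $d$ are equivalent, there is $C_d\ge1$ with

$$|\pi(\pm t)|\le C_dt^d\max_{0\le s\le1}|\pi(s)|,\qquad t\ge1. \tag{8.2}$$

Take $\tau_0<c\rho^d$, and let $t\ge1$ and $\tau=t^df(v)\le\tau_0$. Convexity gives $\|v\|\le\rho$, and then $c\|tv\|^d\le\tau$ gives $\|tv\|\le\rho$. Apply (8.2) to $\pi(s)=T(sv)$, noting that $f(sv)\le f(v)$ for $0\le s\le1$. We get

$$f(-tv)\le2T(-tv)\le3C_d\tau.$$

With $\sigma=3C_d$, convexity gives $f(-tv/\sigma)\le\tau$. So assumption 4 holds with $q=d$.

If $f$ is a polynomial of degree $d$, then (8.2) gives $f(e)\le C_dt^df(e/t)$ for unit vectors $e$ in $S^\perp$. So the degree itself serves as the exponent $d$ above. □

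## 9. Convergence of the iterates

When $S$ has more than one point, some lower bound on the auxiliary functions is needed, since $g_k=0$ permits any sequence in $S$.

### 9.1. A convergence theorem

**Theorem 9.1.** *Let $f$ satisfy assumptions 1 and 4, or have the form (5.1), and let $\{x^k\}$ be generated by a convex SUMMA.*

*(a) Suppose that $g_{k+1}(x)\ge\omega(\|x-x^k\|)$ for all $k$ and $x$, where $\omega$ is nondecreasing and positive on $(0,\infty)$. Then $\{x^k\}$ converges to a point in the closure of $S$.*

*(b) If this holds with $\omega(t)=\mu t^2$, $\mu>0$, as it does when the $g_k$ are uniformly strongly convex, then*

$$\sum_{k>n}\|x^k-x^{k-1}\|=O(n^{-1/(2r-2)}).$$

**Proof.** Let $\eta>0$. Since $\Delta_n\to0$, there are $n$ and $z$ in $S$ with $\Gamma_n(z)<\omega(\eta)$. For $k\ge n$,

$$\omega(\|z-x^k\|)\le g_{k+1}(z)\le\Gamma_k(z)\le\Gamma_n(z)<\omega(\eta),$$

so $\|x^k-z\|<\eta$. The sequence is therefore Cauchy, and its limit is in the closure of $S$.

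For (b), the inequality $G_k(x^k)\le G_k(x^{k-1})=\epsilon_{k-1}$ gives $\mu\|x^k-x^{k-1}\|^2\le\epsilon_{k-1}-\epsilon_k$. By Cauchy's inequality and (4.7),

$$\sum_{k=n+1}^{2n}\|x^k-x^{k-1}\|\le(n\epsilon_n/\mu)^{1/2}=O(n^{-1/(2r-2)}).$$

Now sum this estimate for $n,2n,4n,\dots$. □

The theorem covers every real-analytic convex function on $R^J$ that has a minimizer. For the functions of corollary 6.1, part (b) puts $x^k$ within $O(k^{-1/6})$ of its limit. We do not claim that this exponent, or the one in theorem 8.1, is optimal.

### 9.2. A SUMMA that does not converge

Write $x=(s,t)$ and let

$$f(s,t)=s_+^2+s_-+(|t|-1)_+.$$

This function is convex and has bounded level sets. It satisfies part (i) of assumption 4 with $q=2$, but it grows at different orders on the two sides of $S$. The next theorem shows that part (ii) cannot be omitted from theorem 4.1 or theorem 9.1.

**Theorem 9.2.** *For $k_0$ large enough, the sequence*

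$$x^k=(s_k,t_k)=\Big(\frac1{\sqrt k\,\log k},\ \frac12\sin\log\log k\Big),\qquad k\ge k_0,$$

*is generated by a SUMMA for this $f$ with finite, uniformly strongly convex auxiliary functions. It has $f(x^k)=1/(k\log^2k)$, and its cluster points fill a segment.*

**Proof.** The last sentence is clear from the formula. Let $d_k=\|x^k-x^{k-1}\|$ and $e_k=\frac12d_k^2$. For large $k$ we have

$$d_k\le\frac1{k\log k}=\frac{s_k}{\sqrt k},\qquad s_{k-1}-s_k\ge\frac{s_k}{2k}.$$

Hence $d_id_j\le2s_j(s_{i-1}-s_i)$ for $k_0\le i\le j$. Summing, we get, for $n\ge k\ge k_0$,

$$\frac12\|x^n-x^k\|^2+\sum_{j=k+1}^ne_j\le\sum_{k<i\le j\le n}d_id_j\le\sum_{j=k+1}^n2s_j(s_k-s_j). \tag{9.1}$$

For $n\ge k-1$, with empty sums equal to zero, define

$$P_{k,n}=\min\Big\{k,\ \sum_{j=k}^n2s_j\Big\},\qquad Q_{k,n}(x)=\frac12\|x-x^n\|^2+\sum_{j=k}^n(e_j+2s_j^2)-P_{k,n}\,s,$$

and let $g_k=\sup_{n\ge k-1}Q_{k,n}$. The $x^n$ are bounded and $\sum(e_j+2s_j^2)$ converges, so $g_k$ is finite. The function $g_k(x)-\frac12\|x\|^2$ is convex, and $g_k\ge Q_{k,k-1}\ge0$.

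For $n\ge k$, the number $p=P_{k,n}-P_{k+1,n}$ lies in $[-1,2s_k]$, and so $ps\le f(x)+s_k^2$ for all $x$. Therefore

$$Q_{k,n}(x)-Q_{k+1,n}(x)=e_k+2s_k^2-ps\ge e_k+s_k^2-f(x).$$

Taking suprema over $n\ge k$, we obtain

$$G_k(x)\ge g_{k+1}(x)+f(x^k)+e_k. \tag{9.2}$$

It remains to show that $g_k(x^k)\le e_k$, for then (9.2) shows both that $x^k$ minimizes $G_k$ and that (1.2) holds. There are three cases.

- For $n=k-1$, we have $Q_{k,n}(x^k)=e_k$.
- If $n\ge k$ and $P_{k,n}<k$, then $Q_{k,n}(x^k)\le e_k$ is exactly the inequality between the outer members of (9.1).
- If $P_{k,n}=k$, then $Q_{k,n}(x^k)\le C-\sqrt k/\log k$, with $C$ independent of $k$ and $n$. This is negative once $k_0$ is large enough. □

## 10. Related work

### 10.1. Rates for the SUMMA class

Byrne [5] showed that alternating minimization is a SUMMA when it has the five-point property of Csiszár and Tusnády [8]. Byrne and Lee [6] relate the class to majorization–minimization. In that language $G_k$ is the surrogate function, so our upper bounds apply to convex surrogates satisfying (1.2).

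The rate $O(1/k)$ was proved for Bregman proximal minimization by Chen and Teboulle [7], and under the five-point property by Léger and Aubin-Frankowski [11]. The latter authors also obtain a linear rate when, in our notation, the right side of (1.2) is multiplied by a fixed factor less than one. We know of no earlier result that improves the exponent one for the whole class of convex SUMMA.

### 10.2. Descent methods

Rates and finite length for analytic objective functions are usually derived from the Kurdyka–Łojasiewicz inequality, as in Attouch, Bolte and Svaiter [1]. That approach needs a subgradient of $f$ at $x^k$ bounded by a fixed multiple of $\|x^k-x^{k-1}\|$. Inequality (1.2) supplies no such bound, because the auxiliary functions may become steeper without limit. The function in theorem 9.2 is semi-algebraic, so the Kurdyka–Łojasiewicz property does not suffice here.

Nonconvergent trajectories were constructed by Sandblom [13] for the method of Fiacco and McCormick, and by Bolte and Pauwels [3] for central paths and mirror descent. Those examples concern constrained problems. In theorem 9.2 there are no constraints, and all the functions are finite everywhere.

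### 10.3. Greedy approximation

The idea behind lemma 4.3, that a decreasing quantity times an increasing one stays bounded, was used by DeVore and Temlyakov [9] to prove the rate $n^{-1/6}$ for the pure greedy algorithm. Temlyakov [14] used a version with unequal powers for weak greedy algorithms. Lemmas 4.1 and 4.2 are what reduce a convex SUMMA to inequalities of that type. For the pure greedy algorithm the resulting exponent is not optimal; see Klusowski and Siegel [10]. For convex SUMMA, theorem 5.1 shows that it is.

## Appendix: three standard facts

### A.1. The sandwich theorem

Let $F$ be a proper concave function and $H$ a proper convex function on $R^J$, with $F\le H$. If the relative interiors of their effective domains meet, there is an affine function $m$ with $F\le m\le H$. This is a form of Fenchel's duality theorem ([12], theorem 31.1).

### A.2. A recursive inequality

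Let $r>1$ and $c>0$, and let $a_1,\dots,a_n$ be nonnegative, with $n\ge2$ and $a_j-a_{j+1}\ge ca_j^r$ for $j<n$. Then

$$a_n\le\big((r-1)c(n-1)\big)^{-1/(r-1)}.$$

Indeed, if $a_n>0$, the convexity of $a\mapsto a^{1-r}$ gives

$$a_{j+1}^{1-r}-a_j^{1-r}\ge(r-1)a_j^{-r}(a_j-a_{j+1})\ge(r-1)c,$$

and we sum over $j$.

### A.3. The Łojasiewicz inequality

If the origin is an isolated zero of a real-analytic function $F$, there are $c>0$ and a positive integer $d$ such that $|F(v)|\ge c\|v\|^d$ near the origin; see section 6 of [2].
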